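\documentclass[review,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{Least squares estimation of the drift at a reflecting barrier from the regulator alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The discrete least squares estimator of Han and Zhang for a reflected Ornstein--Uhlenbeck process uses samples of both the state and the regulator. We ask what can be done without the state when the drift $b$ is only $\beta$-H\"older, $\beta>1$, so that the Ornstein--Uhlenbeck parameters are $\mu=b(0)$ and $\theta=-b'(0)$. For $n$ samples of the regulator with step $h\le 1/\log T$, where $T=nh$, the minimax rates for $\mu$ and $\theta$ are $\rho^{\beta}$ and $\rho^{\beta-1}$, with
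\[
\rho=T^{-1/(2\beta+1)}+\sqrt h\,\big(\log(e+nh^{\beta+3/2})\big)^{-3/2}.
\]
A least squares estimator attains both. In particular, the sampled regulator gives the same rates as the complete path if and only if $nh^{\beta+3/2}$ stays bounded.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $W$ be a standard Brownian motion on a filtered probability space, and let $X\ge0$ solve
\begin{equation}\label{sde}
\dd X_t=b(X_t)\dd t+\dd W_t+\dd L_t,\qquad X_0=L_0=0.
\end{equation}
The regulator $L$ is continuous, nondecreasing, and grows only when $X_t=0$. Any known constant volatility can be scaled to one. The choice $b(y)=\mu-\theta y$ gives the reflected Ornstein--Uhlenbeck (OU) process. For a general drift we keep the names
\[
\mu=b(0),\qquad \theta=-b'(0).
\]

Equation (\ref{sde}) describes the offered waiting time in a heavily loaded queue with impatient customers \citep{WG,RW}. There $\mu$ is the excess load, $-b'$ is the hazard rate of the patience time, and $L$ is the cumulative idle time of the server. The OU model replaces the hazard rate by its value $\theta$ at zero. Idle time is easy to record, whereas the offered waiting time is usually hidden.

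For the linear drift, \cite{Bo} studied maximum likelihood and \cite{HLLS} an ergodic estimator. \cite{HZa} introduced a least squares estimator (LSE) built from $X_{t_k}$ and $L_{t_{k+1}}-L_{t_k}$, where $t_k=kh$, and gave its normal limit when $nh^{1+2\alpha}\to0$ for some $\alpha\in(0,1/2)$. \cite{HZb} treat nonlinear parametric drifts. All these methods need the state. Parametric inference through local time goes back to \cite{FZ}; see also \cite{HL}, and \cite{MS} for a central limit theorem for the OU regulator. In the nonparametric case, \cite{BC} showed that recovering a drift from an exit time distribution is severely ill-posed, and \cite{Ha} fitted drifts to excursion lengths numerically. \cite{NV} obtained minimax rates from exit data, but with observed starting points spread over the state space. We know of no convergence rate for $\mu$ or $\theta$ from the regulator when the drift is otherwise unknown.

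This paper determines that rate. The data are $L_{t_1},\dots,L_{t_n}$, and $T=nh$. Fix $\beta>1$ and $M\ge1$, and put $m=\lceil\beta\rceil-1$. Write $[f]_\beta$ for the $(\beta-m)$-H\"older seminorm of $f^{(m)}$, and $\|f\|_{C^\beta}=\sum_{j\le m}\|f^{(j)}\|_\infty+[f]_\beta$. Let $\Sigma$ be the class of continuous drifts on $[0,\infty)$ with
\[
\|b\|_{C^\beta[0,2]}\le M,\qquad |b(y)|\le M(1+y),\qquad b(y)\le-1/M\ \text{ for }y\ge3M.
\]
Each OU drift with $\theta>0$ lies in $\Sigma$ for large $M$. For $b\in\Sigma$, Eq. (\ref{sde}) has a recurrent weak solution, unique in law.

The estimator fits the stop-loss transform of the increments of $L$. Set
\[
\delta=T^{-1/(2\beta+1)},\qquad \Delta=h\lceil\delta^2/h\rceil,\qquad \ell=c_0T,
\]
with $c_0$ from Lemma \ref{occ}, and let $L^*_t=L_{(t\wedge T)_+}\wedge\ell$ for $t\in\mathbb R$. With $\tau_v=\inf\{t:L_t>v\}$, define
\[
\hat p(t,v)=\frac h\ell\sum_{k\in\mathbb Z}\big(L^*_{t_k+t}-L^*_{t_k}-v\big)_+,\qquad p_b(t,v)=\E_b(t-\tau_v)_+ .
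\]
The contrast function is
\begin{equation}\label{contrast}
\|\hat p-p_b\|^2=\Delta^{-3}\sum_{t\in\{\Delta,2\Delta\}}\int_0^\infty\big|(\hat p-p_b)(t,v\sqrt\Delta)\big|^2e^{-v}\dd v .
\end{equation}
Let $\tilde b_n$ minimize it over $\Sigma$ to within $1/T$. A measurable choice exists by separability. The LSEs are $\tilde\mu_n=\tilde b_n(0)$ and $\tilde\theta_n=-\tilde b_n'(0)$. We prove that their errors are of order $\rho^\beta$ and $\rho^{\beta-1}$, where
\begin{equation}\label{rho}
\rho=\delta+\frac{\sqrt h}{\big(\log(e+nh^{\beta+3/2})\big)^{3/2}},
\end{equation}
and that these orders are optimal, including the logarithm.

Several tools come from inverse problems. We use the Riccati equation of layer stripping \citep{SWG} and a first-order version of the $A$-amplitude of \cite{Si}. \cite{DKN} combined that amplitude with a moment problem to prove logarithmic stability. It is also familiar from the Calder\'on problem that boundary values are easier to recover than interior values; compare \cite{CG} with \cite{AN}. The main new steps here concern sampling: Lemma \ref{pole} extracts spectral information from the sampled regulator, and Lemma \ref{swap} limits how much can be extracted.

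Section \ref{sec2} collects auxiliary facts. The rate of the LSE is derived in Section \ref{sec3}, and the matching lower bound in Section \ref{sec4}. Section \ref{sec5} closes with some open points.

\section{Preliminaries}\label{sec2}
The positive constants $c,C$ depend only on $\beta$ and $M$ and may change between lines. We always assume that $T\ge T_0(\beta,M)$ and $0<h\le1/\log T$, so $h$ and $\Delta$ are small. The variables $\lambda$ and $\kappa$ are tied by $\lambda=\kappa^2/2$, $\re\kappa>0$. On the sector $\mathbb S=\{\lambda\ne0:|\arg\lambda|\le2\pi/3\}$,
\begin{equation}\label{sector}
|\lambda+s|\ge(|\lambda|+s)/2\quad(s>0),\qquad \re\kappa\ge|\kappa|/2 .
\end{equation}
Let $d_t=\inf\{s\ge t:X_s=0\}$. A superscript $x$ on $\E$ indicates the starting point $X_0=x$.

For $\lambda>0$, the function $\psi(x)=\E^xe^{-\lambda d_0}$ solves $\frac12\psi''+b\psi'=\lambda\psi$. The process $\tau$ is a subordinator, and It\^o's formula gives $\E_be^{-\lambda\tau_v}=e^{-v\Phi_b(\lambda)}$ with $\Phi_b(\lambda)=-\psi'(0)$. By Krein's theory \citep{Kn,KW}, the inverse local time of a recurrent, instantaneously reflected diffusion has no drift, no killing, and a completely monotone L\'evy density $\nu_b$. Thus, for a positive measure $\Pi_b$ on $(0,\infty)$,
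\begin{equation}\label{krein}
\Phi_b(\lambda)=\int\frac{\lambda}{\lambda+s}\Pi_b(\dd s),\qquad \nu_b(t)=\int se^{-st}\Pi_b(\dd s).
\end{equation}
This extends $\Phi_b$ to $\mathbb C\setminus(-\infty,0]$. The same holds for each shifted drift $b(x+\cdot)$, and we put
\[
r_b(x,\kappa)=\frac{\Phi_{b(x+\cdot)}(\lambda)-\kappa}{\Phi_{b(x+\cdot)}(\lambda)+\kappa}.
\]
For two drifts, with the obvious abbreviations,
\begin{equation}\label{diff}
\Phi_1-\Phi_2=\frac{(\Phi_1+\kappa)(\Phi_2+\kappa)}{2\kappa}\,(r_1-r_2)(0,\kappa).
\end{equation}

\begin{lem}\label{amp}
For $b\in\Sigma$ and $\re\kappa>0$, the following hold.
\begin{enumerate}[a.]
\item $|r_b|\le1$ and $\partial_xr_b=2\kappa r_b-b(1-r_b^2)$.
\item $|\Phi_b(\lambda)-\kappa|\le C$ for $\lambda\in\mathbb S$.
\item There is a compactly supported function $A_b$ on $[0,\infty)$ with $[A_b]_\beta\le C$, $A_b(0)=b(0)$, $A_b'(0)=b'(0)$ and
\[
\Big|r_b(0,\kappa)-\int_0^\infty A_b(y)e^{-2\kappa y}\dd y\Big|\le Ce^{-2\re\kappa}.
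\]
\end{enumerate}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{amp}}. (a) By Eq. (\ref{krein}), $\Phi/\kappa=\int(\kappa+2s/\kappa)^{-1}\Pi(\dd s)$ has positive real part, so $|r_b|\le1$. For real $\kappa$, the function $u(x)=\Phi_{b(x+\cdot)}(\lambda)=-\psi'(x)/\psi(x)$ satisfies $u'=u^2-\kappa^2-2bu$, which is the stated equation. By Vitali's theorem $r_b$ is continuous in $x$ for complex $\kappa$, and the integrated equation extends by analyticity.

(b) Integrating over $[0,1]$ gives $|r_b(0,\kappa)|\le e^{-2\re\kappa}+M/\re\kappa$. Hence $\Phi_b-\kappa=2\kappa r_b/(1-r_b)$ is bounded on $\mathbb S$ for large $|\kappa|$. For the other $\kappa$, use $|\Phi_b(\lambda)|\le2\Phi_b(|\lambda|)$ and monotonicity.

(c) On the triangle $x,y\ge0$, $x+y\le2$, consider
\[
A(x,y)=b(x+y)-\int_x^{x+y}b(z)\,(A*A)(z,x+y-z)\,\dd z ,
\]
where $*$ is convolution in the second variable. Expand in powers of $b$. By induction, the term of degree $2l+1$ is
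\[
(-1)^ly^{2l}\int_{[0,1]^{2l+1}}\prod_{i=1}^{2l+1}b(x+\omega_iy)\,\varpi_l(\dd\omega),
\]
with a positive measure $\varpi_l$ that does not depend on $b$. Taking $b\equiv1$ shows that its mass is the $l$-th Catalan number divided by $(2l)!$. So the series converges to a continuous solution with $|A|\le C$. Products and the dilations $b\mapsto b(\omega\,\cdot)$ are bounded operations on $C^\beta[0,2]$, whence $\|A(0,\cdot)\|_{C^\beta[0,2]}\le C$. Moreover $A(0,y)=b(y)+O(y^2)$.

Let $\bar r(x)=\int_0^{2-x}A(x,y)e^{-2\kappa y}\dd y$. Since $\frac{\dd}{\dd x}A(x,z-x)=b(x)(A*A)(x,z-x)$,
\[
\bar r'=2\kappa\bar r-b(1-\bar r^2)+O\big(e^{-2(2-x)\re\kappa}\big).
\]
Thus $f=e^{-2\kappa x}(r_b-\bar r)$ satisfies $|f'|\le C|f|+Ce^{-4\re\kappa}$ and $|f(2)|\le e^{-4\re\kappa}$. Gronwall's lemma gives $|f(0)|\le Ce^{-4\re\kappa}$. Take for $A_b$ the product of $A(0,\cdot)$ and a fixed smooth cutoff that equals $1$ on $[0,1]$ and $0$ beyond $3/2$.
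\hfill$\square$

The next lemma controls how often the barrier is visited.

\begin{lem}\label{occ}
There is $c_0>0$ such that, for all $b\in\Sigma$,
\begin{enumerate}[a.]
\item $\PP_b(L_T\le c_0T)\le e^{-cT}$;
\item $\E^x_b\int_0^{d_t}I(X_s\le a)\dd s\le Ca(a+\sqrt t+t)$ for $x,t\ge0$ and $0<a\le1$;
\item $\E_be^{-d_t}\le1-c\sqrt t$ for $0<t\le1$.
\end{enumerate}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{occ}}. For $0<a\le\infty$, let $V(0)=0$, $V'(y)=2\int_y^a\exp(2\int_y^zb)\dd z$ for $y<a$, and $V'=0$ beyond $a$. Then $0\le V'\le C(a\wedge1)$, and It\^o's formula yields
\begin{equation}\label{ito}
\int_0^tI(X_s\le a)\dd s=V(X_0)-V(X_t)+V'(0)L_t+\int_0^tV'(X_s)\dd W_s .
\end{equation}
With $a=\infty$, the exponential martingale inequality gives (a).

The function $U(t)=\E_bL_t$ is subadditive and $\int e^{-\lambda s}\dd U(s)=1/\Phi_b(\lambda)$. Hence $U(t)/e\le1/\Phi_b(1/t)\le2U(t)$. Lemma \ref{amp}b and concavity give $\Phi_b(\lambda)\asymp\sqrt\lambda$ for $\lambda\ge1$. So $U(t)\asymp\sqrt t$ for $t\le1$, and $\E_b^xL_t\le U(t)\le C(\sqrt t+t)$ for all $t$. Stopping Eq. (\ref{ito}) at $d_t$ proves (b), because $L_{d_t}=L_t$ and $V\le Ca^2$. Finally, the strong Markov property gives $1-\E_be^{-d_t}=\Phi_b(1)\int_0^te^{-s}\dd U(s)$, which proves (c).
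\hfill$\square$

Derivatives at an endpoint can be recovered from exponential moments with a Jackson-type kernel.

\begin{lem}\label{mom}
There is $C_0=C_0(\beta)$ with the following property. Let $N\ge1$ be an integer, $a>0$ and $\varrho=a/N^2$. Every $D$ on $[0,\infty)$ with $[D]_\beta<\infty$ satisfies
\[
\sum_{j\le m}\varrho^j|D^{(j)}(0)|\le C_0[D]_\beta\varrho^\beta+e^{C_0N}\max_{N\le i\le C_0N}\Big|\frac1a\int_0^\infty D(y)e^{-iy/a}\dd y\Big|.
\]
\end{lem}
\noindent\textbf{Proof of Lemma \ref{mom}}. Put $q=m+3$ and
\[
K(y)=e^{-Ny}\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^{2q},\qquad \vartheta=\arccos e^{-y}.
\]
The Chebyshev recursion shows that $K(y)=\sum_{i=N}^{(2q+1)N}k_ie^{-iy}$ with $\sum|k_i|\le9^{qN}$. Since $\sin^2\vartheta=1-e^{-2y}$, we have $K\ge c$ on $[0,1/(8N^2)]$ and $0\le K(y)\le C(1+N^2y)^{-q}$ everywhere. Therefore $K_s=\int_0^\infty K(y)y^s\dd y\asymp N^{-2s-2}$ for $0\le s\le\beta$. For $l=1,\dots,m+1$, Taylor's formula gives
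\[
\sum_ik_i\frac la\int_0^\infty D(y)e^{-ily/a}\dd y=\int_0^\infty K(y)D(ay/l)\dd y=\sum_{j\le m}l^{-j}\frac{a^jK_j}{j!}D^{(j)}(0)+O\big([D]_\beta a^\beta K_\beta\big).
\]
Inverting the fixed Vandermonde matrix $(l^{-j})$ and multiplying by $N^2$ proves the claim.
\hfill$\square$

\section{Asymptotic behavior of the least squares estimators}\label{sec3}
We first bound the contrast at the true drift. The stop-loss transform is chosen because rounding to the grid does not bias it.

\begin{lem}\label{var}
$\sup_{b\in\Sigma}\E_b\|\hat p-p_b\|^2\le C\delta^{2\beta}$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{var}}. Fix $t\in\{\Delta,2\Delta\}$ and $v>0$. As $(T\sqrt\Delta)^{-1}\le\delta^{2\beta}$, it suffices to show that
\begin{equation}\label{mse}
\E_b|(\hat p-p_b)(t,v)|^2\le Ct^2(v+\sqrt\Delta)/T .
\end{equation}
Both $\hat p$ and $p=p_b(t,v)$ lie in $[0,t]$. So we may assume $v<\ell$ and, by Lemma \ref{occ}a, discard the event $\{L_T\le\ell\}$. On its complement, the $k$-th summand of $\hat p$ is the length of the set of $s\in[0,\ell-v)$ with $t_k\le\tau_s$ and $t_k+t>\tau_{s+v}$. Summing over $k$,
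\[
\hat p(t,v)=\frac1\ell\int_0^{\ell-v}Y_s\,\dd s,\qquad Y_s=\big(t-h\lfloor\tau_{s+v}/h\rfloor+h\lfloor\tau_s/h\rfloor\big)_+ .
\]
Given $(\tau_u)_{u\le s}$, the mean of $Y_s$ is $f(\tau_s)$ for an $h$-periodic function $f$ with $0\le f\le t$. The average of $f$ over a period is exactly $p$. Indeed, if $U$ is uniform on $[0,h)$, then $h\lfloor(U+z)/h\rfloor$ has mean $z$ and takes the two grid values adjacent to $z$, between which $(t-\cdot)_+$ is affine.

By Lemma \ref{amp}b, $\re\Phi_b(2\pi\ii j/h)\ge\sqrt{|j|/h}$ for integers $j\ne0$. The Fourier series of the law of $\tau_s$ modulo $h$ then gives, for $s\ge\sqrt h$,
\[
\sup_z|\E_bf(z+\tau_s)-p|\le t\sum_{j\ne0}e^{-s\sqrt{|j|/h}}\le Cte^{-s/\sqrt h}.
\]
The final bound is trivial for $s<\sqrt h$. Consequently
\[
|\E_b(Y_s-p)(Y_{s'}-p)|\le Ct^2\exp\big(-(|s-s'|-v)_+/\sqrt h\big).
\]
Integrating over $s,s'$ and adding the squared end effect $(pv/\ell)^2$ proves Eq. (\ref{mse}).
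\hfill$\square$

Next we pass from $p_b$ to $\Phi_b$ by reading off the growth rate of an exponential moment of $L$.

\begin{lem}\label{pole}
Let $b_1,b_2\in\Sigma$, $\varepsilon=\|p_{b_1}-p_{b_2}\|$ and $\mathcal G=\sup_{\re\lambda\ge1/\Delta}|\Phi_1(\lambda)-\Phi_2(\lambda)|$. For real $\lambda\ge13/\Delta$,
\[
|\Phi_1(\lambda)-\Phi_2(\lambda)|\le C\big(e^{C\lambda\Delta}\varepsilon+e^{-\lambda\Delta/2}\mathcal G\big).
\]
\end{lem}
\noindent\textbf{Proof of Lemma \ref{pole}}. Replace $\tau_v$ by $\tau_{v\sqrt\Delta}/\Delta$. The exponent becomes $\sqrt\Delta\,\Phi(\cdot/\Delta)$, and both $\varepsilon$ and $\mathcal G$ are multiplied by $\sqrt\Delta$. We may thus take $\Delta=1$ and, by Lemma \ref{amp}b, assume $|\Phi_i(z)-\sqrt{2z}|\le1$ for $\re z>0$.

Set $\gamma=\Phi_1(\lambda)\ge4$ and $z_0=(2\gamma+3)^2/2$. On the line $\re z=z_0$ we have $\re\Phi_i\ge2\gamma+2$, and
\[
p_{b_i}(t,v)=\frac1{2\pi\ii}\int_{\re z=z_0}z^{-2}e^{zt-v\Phi_i(z)}\dd z .
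\]
For $t\in\{1,2\}$ it follows that $|p_{b_1}-p_{b_2}|(t,v)\le Ce^{2z_0}\mathcal Gve^{-(2\gamma+2)v}$. Let $F_i(t)=\int_0^\infty e^{\gamma v}p_{b_i}(t,v)\dd v$. The Cauchy--Schwarz inequality with weights $e^{-v}$ and $e^{(2\gamma+1)v}$ gives
\[
|F_1(t)-F_2(t)|\le C(\varepsilon e^{2z_0}\mathcal G)^{1/2}\le C(e^{2z_0}\varepsilon+\mathcal G).
\]

By Eq. (\ref{krein}), $\Phi_i-\gamma$ has exactly one zero $\Lambda_i$ in the right half-plane. It is real and simple, and $|\sqrt{2\Lambda_i}-\gamma|\le1$. Integrating over $v$ and moving the contour, we find
\[
F_i(t)=S_i(t)+\frac1{2\pi\ii}\int_{\re z=1}\frac{e^{zt}\,\dd z}{z^2(\Phi_i(z)-\gamma)},\qquad S_i(t)=\frac{e^{\Lambda_it}}{\Lambda_i^2\Phi_i'(\Lambda_i)} .
\]
On $\re z=1$ we have $|\sqrt{2z}-\gamma|^2\ge\gamma^2/2-2\ge6$, so $|\Phi_i-\gamma|\ge1$. The two integrals therefore differ by at most $C\mathcal G$, and $|S_1(t)-S_2(t)|\le C(e^{2z_0}\varepsilon+\mathcal G)$.

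Concavity gives $\Phi_i'(\Lambda_i)\le\gamma/\Lambda_i$, hence $S_i(t)\ge ce^{\gamma^2/3}$. Since $\Lambda_i=\log S_i(2)-\log S_i(1)$,
\[
|\Lambda_1-\Lambda_2|\le Ce^{-\gamma^2/3}(e^{2z_0}\varepsilon+\mathcal G).
\]
Finally $\Lambda_1=\lambda$, so $|\Phi_1(\lambda)-\Phi_2(\lambda)|=|\Phi_2(\Lambda_2)-\Phi_2(\Lambda_1)|\le C|\Lambda_1-\Lambda_2|$. The claim follows from $|\gamma-\sqrt{2\lambda}|\le1$.
\hfill$\square$

These estimates combine into a stability theorem for the parameters at the barrier.

\begin{thm}\label{stab}
There is $C_1$ such that, for $b_1,b_2\in\Sigma$, integers $1\le N\le1/\Delta$ and $j=0,1$,
\[
|b_1^{(j)}(0)-b_2^{(j)}(0)|\le C\varrho_N^{-j}\big(\varrho_N^\beta+e^{C_1N}\|p_{b_1}-p_{b_2}\|\big),\qquad \varrho_N=\sqrt\Delta\,N^{-3/2}.
\]
\end{thm}
\noindent\textbf{Proof of Theorem \ref{stab}}. Let $\eta\le\min\{1/11,1/(2C_0)\}$ be chosen below; until then the constants do not depend on $\eta$. Put $a=\eta\sqrt{\Delta N}\le\eta$, $\varrho=a/N^2=\eta\varrho_N$, $D=A_{b_1}-A_{b_2}$ and
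\[
G=\varrho^\beta+\sum_{j\le m}\varrho^j|D^{(j)}(0)|.
\]
Taylor's formula gives $|D(y)|\le CG(1+y/\varrho)^\beta$. If $\re\lambda\ge1/\Delta$, then $\re\kappa\ge|\kappa|/\sqrt2\ge\Delta^{-1/2}$ and $|\kappa|e^{-2\re\kappa}\le C\Delta^{\beta/2}$. So Eq. (\ref{diff}) and Lemma \ref{amp} yield
\[
\mathcal G\le CG(\sqrt\Delta/\varrho)^\beta=CG(N^{3/2}/\eta)^\beta .
\]
For $N\le i\le C_0N$ take $\kappa_i=i/(2a)$, so that $13\le N/(8\eta^2)\le\lambda_i\Delta\le CN/\eta^2$. For real $\kappa$, Eq. (\ref{diff}) gives $\kappa|r_1-r_2|\le2|\Phi_1-\Phi_2|$. Hence, by Lemma \ref{amp}c,
\[
\Big|\frac1a\int_0^\infty D(y)e^{-iy/a}\dd y\Big|\le4|\Phi_1(\lambda_i)-\Phi_2(\lambda_i)|+Ca^{-1}e^{-N/a}.
\]
Also $e^{C_0N}a^{-1}e^{-N/a}\le a^{-1}e^{-N/(2a)}\le C\varrho^\beta$. Lemmas \ref{mom} and \ref{pole} now give
\[
G\le C\varrho^\beta+Ce^{CN/\eta^2}\varepsilon+Ce^{C_0N-N/(16\eta^2)}(N^{3/2}/\eta)^\beta G .
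\]
Fix $\eta$ so small that the coefficient of $G$ on the right is at most $1/2$ for every $N\ge1$, and absorb that term. This proves the theorem, because $D^{(j)}(0)=b_1^{(j)}(0)-b_2^{(j)}(0)$ for $j=0,1$.
\hfill$\square$

We can now give the convergence rates of the LSEs.

\begin{thm}\label{upper}
Let $T\ge T_0$ and $h\le1/\log T$. With $\rho$ as in Eq. (\ref{rho}),
\[
\sup_{b\in\Sigma}\E_b|\tilde\mu_n-\mu|^2\le C\rho^{2\beta},\qquad \sup_{b\in\Sigma}\E_b|\tilde\theta_n-\theta|^2\le C\rho^{2\beta-2}.
\]
\end{thm}
\noindent\textbf{Proof of Theorem \ref{upper}}. By the definition of $\tilde b_n$, we have $\|p_{\tilde b_n}-p_b\|\le2\|\hat p-p_b\|+T^{-1/2}$. By Lemma \ref{var}, its second moment is at most $C\delta^{2\beta}$. Let $w=\sqrt\Delta/\delta\ge1$ and
\[
N=\max\{1,\lfloor c_1\log w\rfloor\},\qquad c_1=\min\{1/2,\beta/(2C_1)\}.
\]
Since $\Delta\le h+\delta^2\le2/\log T$, we have $N\le1/\Delta$. Moreover $e^{C_1N}\delta^\beta\le C\Delta^{\beta/2}w^{-\beta/2}\le C\varrho_N^\beta$. Theorem \ref{stab} thus bounds the two risks by $C\varrho_N^{2\beta}$ and $C\varrho_N^{2\beta-2}$. If $h\le\delta^2$, then $\varrho_N\le2\delta$. Otherwise $\Delta=h$ and $w^{2\beta+1}=nh^{\beta+3/2}$, so $N\asymp\log(e+nh^{\beta+3/2})$. In both cases $\varrho_N\le C\rho$.
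\hfill$\square$

\section{Optimality results}\label{sec4}
We compare drifts $b_\pm=b_0\pm g$, where $b_0(y)=-(y-2)_+$. They belong to $\Sigma$ whenever $g$ vanishes on $[1,\infty)$ and $\|g\|_{C^\beta}\le1$. We first construct a pair that differs at the barrier but has almost the same Laplace exponent over a long range.

\begin{lem}\label{pair}
Let $N\ge2$, $0<a\le1$ and $\varrho=a/N^2$. There is $g$, vanishing on $[a,\infty)$, such that $b_\pm\in\Sigma$, $\|g\|_\infty\le\varrho^\beta$, $|g^{(j)}(0)|\ge c\varrho^{\beta-j}$ for $j=0,1$, and
\[
|r_+(0,\kappa)-r_-(0,\kappa)|\le Ca\varrho^\beta\min\{1,(2a|\kappa|)^N/N!\},\qquad\re\kappa>0 .
\]
\end{lem}
\noindent\textbf{Proof of Lemma \ref{pair}}. For odd $l$, let $\pi_g^l$ be the image of the signed measure $g(y_1)\cdots g(y_l)\dd y$ on $\{0<y_1<\dots<y_l<a\}$ under $y\mapsto y_1-y_2+\dots+y_l$. This alternating sum lies in $[0,y_l]$. Put $\pi_g=\sum_{l\text{ odd}}\pi_g^l$. We choose $g$ so that $\pi_g$ annihilates all polynomials of degree less than $N$.

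Let $q=m+3$, and let $J_i(z)=P_i^{(0,q)}(1-2z)$ be the Jacobi polynomials. They are orthogonal on $[0,1]$ for the weight $(1-z)^q$, with squared norms $1/(2i+q+1)$, and $J_i(0)=1$. For a monotone weight, the square root of the weight times the modulus of an orthogonal polynomial is largest at the endpoint where the weight is largest \citep[Theorem 7.2]{Sz}. Thus $|J_i(z)|\le(1-z)^{-q/2}$. Set $\varphi_i(z)=(1-z)_+^qJ_i(z)$ and $\zeta=c_2\varrho^\beta$, with $c_2$ small, and consider
\[
g(y)=\zeta\varphi_N(y/a)+\sum_{i<N}\omega_i\varphi_i(y/a),\qquad\sum_{i<N}|\omega_i|\le\zeta/2 .
\]
The moment conditions read
\begin{equation}\label{fix}
\omega_i=-\frac{2i+q+1}{a}\sum_{l=3,5,\dots}\int J_i(y/a)\,\pi_g^l(\dd y),\qquad0\le i<N .
\end{equation}
Since $|g(y)|\le2\zeta(1-y/a)^{q/2}$ and the alternating sum is at most $y_l$, the $l$-th integral is bounded by $(2a\zeta)^l/l!$. So the right side of Eq. (\ref{fix}) is continuous in $\omega$, and its $\ell^1$ norm is at most $CN^2\zeta^3\le\zeta/2$. Brouwer's theorem provides a solution.

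From $\varphi_i(0)=1$ and $\varphi_i'(0)=-q-i(i+q+1)$ we get $|g(0)|\ge\zeta/2$ and $|g'(0)|\ge\zeta/(2\varrho)$. Markov's inequality for polynomials gives $\|g^{(j)}\|_\infty\le C\zeta\varrho^{-j}$ for $j\le m+1$. Hence $\|g\|_{C^\beta}\le Cc_2\le1$.

By Lemma \ref{amp}a, the functions $P_\pm(y)=\exp(\pm\int_y^agr_\pm)$ and $Q_\pm=e^{-2\kappa y}r_\pm P_\pm$ solve
\[
P_\pm'=\mp ge^{2\kappa y}Q_\pm,\qquad Q_\pm'=\mp ge^{-2\kappa y}P_\pm
\]
on $[0,a]$. Their values at $a$ are $1$ and $e^{-2\kappa a}r_{b_0}(a,\kappa)$ for both signs. In the Picard series the terms of even order in $g$ coincide, so
\[
(Q_+-Q_-)(0)=2\int e^{-2\kappa y}\pi_g(\dd y),\qquad(P_+-P_-)(0)=2r_{b_0}(a,\kappa)\int e^{-2\kappa(a-y)}\pi_g(\dd y).
\]
The total variation of $\pi_g$ is at most $Ca\varrho^\beta$. For $\re z\ge0$, the Taylor polynomial of $e^{-z}$ of degree $N-1$ has error at most $|z|^N/N!$. Both differences therefore obey the claimed bound. So does
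\[
r_+-r_-=\frac{Q_+-Q_--r_-(P_+-P_-)}{P_+}\quad\text{at }y=0,
\]
because $|r_-|\le1$ and $|P_+(0)|\ge1/e$.
\hfill$\square$

From now on, $b_\pm$ is the pair of Lemma \ref{pair} with $a=\min\{1,\sqrt{hN}/8\}$. Put $\varepsilon_h=h^{(\beta+1)/2}$, so that $\sqrt{hN}\varrho^\beta\le\varepsilon_h$. By Lemma \ref{occ}b, for every $B\ge1$,
\begin{equation}\label{energy}
\sup_x\E_\pm^x\int_0^{d_{Bh}}g(X_s)^2\dd s\le C\varepsilon_h^2V_B,\qquad V_B=\sqrt B+B\sqrt h .
\end{equation}
The following lemma shows that sampling hides the high frequencies at which $\Phi_+$ and $\Phi_-$ still differ. Its proof is a Lindeberg-type replacement.

\begin{lem}\label{swap}
Start $(X,L)$ from $(0,0)$ at any time in $[0,h)$, and let $B\ge3$ be an integer. The laws of $\mathcal D=(L_{t_1},\dots,L_{t_B},d_{t_B})$ under $b_+$ and $b_-$ are at total variation distance at most $C\varepsilon_h(1+Be^{-N/1000})$.
\end{lem}
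\noindent\textbf{Proof of Lemma \ref{swap}}. For $1\le k\le B$, let $\mathbb Q_k$ be the law of $\mathcal D$ when the drift is $b_+$ until $d_{t_k}$ and $b_-$ afterwards. Let $\mathbb Q_0$ be its law under $b_-$. Girsanov's theorem, Pinsker's inequality and Eq. (\ref{energy}) with $B=1$ bound the distances from $\mathbb Q_0$ to $\mathbb Q_1$ and from $\mathbb Q_{B-1}$ to $\mathbb Q_B$ by $C\varepsilon_h$. We show that each remaining step costs at most $C\varepsilon_he^{-N/1000}$.

\emph{Step 1: the exponents.} Measure time in units of $h$ and $L$ in units of $\sqrt h$. By Lemma \ref{amp}b, the rescaled exponents satisfy $|\Phi_\pm(\lambda)-\kappa|\le1/10$ on $\mathbb S$. Let $\Psi=\Phi_+-\Phi_-$. Lemma \ref{pair}, Eq. (\ref{diff}) and $N!\ge(N/e)^N$ give
\[
|\Psi(\lambda)|\le C\varepsilon_h\big(|\lambda|^{1/2}+|\lambda|^{-1/2}\big)\min\{1,(|\lambda|/N)^{N/2}\}.
\]
Treating $|\lambda|\le N/8$ and $|\lambda|>N/8$ separately, we deduce
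\begin{equation}\label{psi}
|\Psi(\lambda)|\le C\varepsilon_h|\lambda|^{1/2}\min\{1,e^{|\lambda|/20-N/160}\},\qquad\lambda\in\mathbb S .
\end{equation}

\emph{Step 2: analyticity in time.} For the process started from zero at time zero, let $R_t=d_t-t$. For measurable $|F|\le1$, the compensation formula for the jumps of $\tau$ \citep[Chapter III]{Be} gives
\begin{equation}\label{comp}
\int_0^\infty e^{-\lambda t}\E_\pm F(L_t,R_t)\dd t=\int_0^\infty\!\!\int_0^\infty F(v,z)e^{-v\Phi_\pm(\lambda)}\nu^\pm_\lambda(z)\,\dd z\,\dd v,
\end{equation}
where
\[
\nu_\lambda^\pm(z)=\int\frac{se^{-sz}}{\lambda+s}\Pi_\pm(\dd s).
\]
On $\frac12+\mathbb S$ we have $|\lambda|\ge\sqrt3/4$, $\re\Phi_\pm\ge|\kappa|/3$ and, by Eq. (\ref{sector}), $\int|\nu_\lambda^\pm|\dd z\le C|\lambda|^{-1/2}$. The right side of Eq. (\ref{comp}) is therefore analytic and $O(1/|\lambda|)$ there. It can be inverted along the boundary $\Gamma$ of $\frac12+\mathbb S$, on which $|e^\lambda|\le Ce^{-|\lambda|/2}$. In particular, $t\mapsto\E_\pm F(L_t,R_t)$ agrees almost everywhere on $[3/4,5/4]$ with a function that is analytic and bounded by $C$ on the disc $|t-1|\le1/4$.

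\emph{Step 3: one replacement.} Fix $1\le k\le B-2$ and a test function of $\mathcal D$ bounded by one. Condition on $(L_t)_{t\le k}$. Under both laws, $R_k$ then has density proportional to $\nu_+(u+\cdot)$, where $u$ is the time since the last zero. By Eq. (\ref{krein}) this is a mixture of exponential laws, so we may assume that $R_k$ is exponential with some rate $s$. On $\{R_k\ge1\}$ the two laws coincide.

Let $f(v,z)$ be the conditional mean of the test function given also $L_{k+1}-L_k=v$ and $R_{k+1}=z$. It is the same under both laws. Since $k+2\le B$, for $z<1$ it has the form $\E_-F_v(L_{1-z},R_{1-z})$ with $|F_v|\le1$. By Step 2, after a change on a null set, the restriction of $f(v,\cdot)$ to $[0,1/4]$ extends analytically to $|z|\le1/4$ with bound $C$.

The contributions of $\{R_k<1\}$ under $\mathbb Q_{k+1}$ and $\mathbb Q_k$ are
\[
I_\pm=\int_0^1se^{-su}\,\E_\pm f(L_{1-u},R_{1-u})\,\dd u .
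\]
These are values of continuous convolutions, so Laplace inversion applies pointwise:
\[
I_\pm=\frac1{2\pi\ii}\int_\Gamma\frac{se^\lambda}{\lambda+s}\int_0^\infty\!\!\int_0^\infty f(v,z)e^{-v\Phi_\pm(\lambda)}\nu_\lambda^\pm(z)\,\dd z\,\dd v\,\dd\lambda .
\]
Write $e_\lambda=\nu_\lambda^+-\nu_\lambda^-$. As $|s/(\lambda+s)|\le2$,
\begin{equation}\label{step}
|I_+-I_-|\le C\int_\Gamma e^{-|\lambda|/2}\Big(|\Psi(\lambda)|+\sup_v\Big|\int_0^\infty f(v,z)e_\lambda(z)\dd z\Big|\Big)|\dd\lambda| .
\end{equation}

\emph{Step 4: cancellation.} Let $\lambda\in\Gamma$. From Eq. (\ref{krein}), by a residue computation and by partial fractions,
\[
e_\lambda(z)=\frac1{2\pi\ii}\int_{\partial\mathbb S}\frac{e^{\lambda'z}\Psi(\lambda')}{\lambda'-\lambda}\dd\lambda',\qquad\int_0^\infty e^{-lz}e_\lambda(z)\dd z=\frac{\Psi(\lambda)-\Psi(l)}{\lambda-l}\quad(l=0,1,\dots).
\]
The contour $\Gamma$ stays at distance at least $\sqrt3/4$ from $\partial\mathbb S$ and from the nonnegative integers. In particular $|\lambda'-\lambda|\ge c(1+|\lambda'|)/|\lambda|$. The first formula and Eq. (\ref{psi}) then imply
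\[
\int_0^\infty|e_\lambda|\dd z\le C\varepsilon_h|\lambda|,\qquad\int_{1/10}^\infty|e_\lambda|\dd z\le C\varepsilon_h|\lambda|e^{-N/160}.
\]
As a function of $w=1-e^{-z}$, $f(v,\cdot)$ extends analytically to $|w|\le1/5$ with bound $C$. Its Taylor polynomial of degree $N'-1$ has the form $\sum_{l<N'}f_le^{-lz}$ with $\sum|f_l|\le C10^{N'}$, and its error is at most $C2^{-N'}$ for $0\le z\le1/10$. Apply the second formula to this polynomial, and the two integral bounds to the remainder. This gives
\[
\Big|\int_0^\infty f(v,z)e_\lambda(z)\dd z\Big|\le C\varepsilon_he^{|\lambda|/10}\big(2^{-N'}+e^{3N'-N/160}\big).
\]
With $N'=\lceil N/640\rceil$, Eqs. (\ref{psi}) and (\ref{step}) yield $|I_+-I_-|\le C\varepsilon_he^{-N/1000}$.
\hfill$\square$

Our last theorem shows that Theorem \ref{upper} cannot be improved.

\begin{thm}\label{lower}
Let $T\ge T_0$, $h\le1/\log T$ and $j\in\{0,1\}$. Every estimator $\hat\vartheta$ based on $L_{t_1},\dots,L_{t_n}$ satisfies
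\[
\sup_{b\in\Sigma}\PP_b\big(|\hat\vartheta-b^{(j)}(0)|\ge c\rho^{\beta-j}\big)\ge1/4 .
\]
With $\delta$ in place of $\rho$, the same holds for every estimator based on $(X_t,L_t)_{t\le T}$.
\end{thm}
\noindent\textbf{Proof of Theorem \ref{lower}}. We use the two-point method \citep[Chapter 2]{Ts}: if the data laws under $b_0\pm g$ are within total variation $1/2$, then under one of them the error is at least $|g^{(j)}(0)|$ with probability at least $1/4$.

For the complete path, take $g(y)=c_3\delta^\beta\varphi(y/\delta)$, where $\varphi$ is smooth, vanishes on $[1,\infty)$ and has $\varphi(0)=\varphi'(0)=1$. By Lemma \ref{occ}b, the Kullback--Leibler divergence is
\[
2\E_{b_0+g}\int_0^Tg(X_t)^2\dd t\le Cc_3^2\delta^{2\beta+1}T=Cc_3^2 .
\]
A small $c_3$ proves the second assertion.

For the other term of $\rho$, use the pair of Lemma \ref{swap} with
\[
N=\lceil C_2\log(e+nh^{\beta+3/2})\rceil,\qquad B=\lfloor e^{N/1000}\rfloor\ge3,
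\]
where $C_2$ is a large constant, fixed last. Since $h\log T\le1$, the product $hN$ is bounded, so $\varrho\asymp\sqrt hN^{-3/2}$. It remains to show that the sampled laws are within total variation $1/2$. The constants below do not depend on $C_2$.

Cut the path into blocks at the zeros $S_0=0$ and $S_{i+1}=d_{h(\lfloor S_i/h\rfloor+B)}$. For each block, record $L-L_{S_i}$ at its first $B$ grid points, together with $S_{i+1}$. Given the earlier records, this is a copy of $\mathcal D$ for a known starting phase. The first $K$ records determine every $L_{t_k}$ with $t_k\le S_K$.

We bound the squared Hellinger distance $H^2$ for one block. Let $Z=\exp(\mathcal M-\langle\mathcal M\rangle/2)$, with $\mathcal M=-2\int g(X)\dd W$, be the likelihood ratio of $b_-$ to $b_+$ for the whole block. Put $\bar Z=\E_+[Z\mid\mathcal D]$. By Lemma \ref{swap},
\begin{equation}\label{h1}
H^2\le\E_+|\bar Z-1|\le C\varepsilon_h .
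\end{equation}
Eq. (\ref{energy}) and the Markov property give $\E_+\langle\mathcal M\rangle^l\le l!\,(C\varepsilon_h^2V_B)^l$ for all $l\ge1$, as in Khasminskii's lemma. Suppose that $\varepsilon_h^2V_B$ is below a small constant. Then $\E_+Z^6\le(\E_+e^{66\langle\mathcal M\rangle})^{1/2}\le C$. The bound $|Z-1|\le(1+Z)|\log Z|$ and the Burkholder--Davis--Gundy inequality give $\E_+|Z-1|^3\le C(\varepsilon_h^2V_B)^{3/2}$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}\label{h2}
H^2\le\E_+|\bar Z-1|^2\le\big(\E_+|\bar Z-1|\cdot\E_+|Z-1|^3\big)^{1/2}\le C\varepsilon_h^2V_B^{3/4}.
\end{equation}
If $\varepsilon_h^2V_B$ exceeds that constant, then $H^2\le C\varepsilon_h^2V_B^{3/4}$ already follows from Eq. (\ref{h1}).

Take $K=\lceil C_3T/(V_B\sqrt h)\rceil$ blocks. Each lasts at least $(B-1)h$. If $(B-1)h\ge1$, then $S_K>T$ once $C_3>3$. Otherwise Lemma \ref{occ}c gives
\[
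\PP_\pm(S_K\le T)\le e^T\big(1-c\sqrt{(B-1)h}\big)^K\le e^{-T}
\]
for large $C_3$. The bounds (\ref{h1}) and (\ref{h2}) are uniform in the phase, so they add over blocks. The squared Hellinger distance between the laws of the $K$ records is thus at most
\[
C\varepsilon_h+CTh^{-1/2}\varepsilon_h^2V_B^{-1/4}\le C\varepsilon_h+Cnh^{\beta+3/2}B^{-1/8}.
\]
This is below $1/16$ when $C_2$ and $T_0$ are large. The sampled laws are then within total variation $1/4+2e^{-T}\le1/2$.
\hfill$\square$

\begin{rmk}
The ratio $\rho/\delta$ is bounded exactly when $nh^{\beta+3/2}$ is bounded. By Theorems \ref{upper} and \ref{lower}, this condition is necessary and sufficient for the sampled regulator to match the rates of the complete path. It follows from the condition $nh^{1+2\alpha}\to0$ of \cite{HZa}. For $h\asymp T^{-\gamma}$, the minimax rate for $\theta$ is
\[
T^{-\frac{\beta-1}{2\beta+1}}\quad\text{if }\gamma\ge\frac2{2\beta+1},\qquad\quad\big(T^\gamma\log^3T\big)^{-\frac{\beta-1}2}\quad\text{if }0<\gamma<\frac2{2\beta+1}.
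\]
The exponent $3/2$ has the same origin in both proofs. With $N\asymp\log(e+nh^{\beta+3/2})$, the samples carry about $N$ moments of the amplitude over a layer of width $\sqrt{hN}$. At an endpoint, polynomials of degree $N$ resolve a fraction $N^{-2}$ of that layer.
\end{rmk}

\section{Conclusion}\label{sec5}
The value and the slope of the drift at the barrier can be estimated without observing the state and without assuming linearity. We have found their minimax rates for every step $h\le1/\log T$, and a least squares estimator that attains them. The estimator depends on $(\beta,M)$, and we have not studied its numerical computation. Adaptation to $\beta$, sharp constants and the rates at the barrier for a fixed step are not settled here.

\begin{thebibliography}{99}
\bibitem[Abraham and Nickl(2019)]{AN} Abraham, K., Nickl, R., 2019. On statistical Calder\'on problems. Math. Stat. Learn. 2, 165--216.
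\bibitem[Bal and Chou(2004)]{BC} Bal, G., Chou, T., 2004. On the reconstruction of diffusions from first-exit time distributions. Inverse Problems 20, 1053--1065.
\bibitem[Bertoin(1996)]{Be} Bertoin, J., 1996. L\'evy Processes. Cambridge University Press.
\bibitem[Bo et al.(2011)]{Bo} Bo, L., Wang, Y., Yang, X., Zhang, G., 2011. Maximum likelihood estimation for reflected Ornstein--Uhlenbeck processes. J. Statist. Plann. Inference 141, 588--596.
\bibitem[Caro and Garc\'ia(2017)]{CG} Caro, P., Garc\'ia, A., 2017. The Calder\'on problem with corrupted data. arXiv:1701.02244.
\bibitem[Daud\'e et al.(2021)]{DKN} Daud\'e, T., Kamran, N., Nicoleau, F., 2021. Stability in the inverse Steklov problem on warped product Riemannian manifolds. J. Geom. Anal. 31, 1821--1854.
\bibitem[Florens-Zmirou(1988)]{FZ} Florens-Zmirou, D., 1988. Statistiques de diffusions et temps local. Ann. Inst. H. Poincar\'e Probab. Statist. 24, 99--130.
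\bibitem[Han and Zhang(2022a)]{HZa} Han, Y., Zhang, D., 2022a. Least squares estimators for reflected Ornstein--Uhlenbeck processes. arXiv:2205.00670.
\bibitem[Han and Zhang(2022b)]{HZb} Han, Y., Zhang, D., 2022b. Drift parameter estimation for nonlinear reflected stochastic differential equations. arXiv:2205.01092.
\bibitem[Hasan et al.(2023)]{Ha} Hasan, A., Chen, Y., Ng, Y., Abdelghani, M., Schneider, A., Tarokh, V., 2023. Inference and sampling of point processes from diffusion excursions. arXiv:2306.00762.
\bibitem[Hu and Lee(2013)]{HL} Hu, Y., Lee, C., 2013. Drift parameter estimation for a reflected fractional Brownian motion based on its local time. J. Appl. Probab. 50, 592--597.
\bibitem[Hu et al.(2015)]{HLLS} Hu, Y., Lee, C., Lee, M.H., Song, J., 2015. Parameter estimation for reflected Ornstein--Uhlenbeck processes with discrete observations. Stat. Inference Stoch. Process. 18, 279--291.
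\bibitem[Knight(1981)]{Kn} Knight, F.B., 1981. Characterization of the L\'evy measures of inverse local times of gap diffusion. In: Seminar on Stochastic Processes 1981. Birkh\"auser, 53--78.
\bibitem[Kotani and Watanabe(1982)]{KW} Kotani, S., Watanabe, S., 1982. Krein's spectral theory of strings and generalized diffusion processes. In: Lecture Notes in Math. 923. Springer, 235--259.
\bibitem[Mandjes and Spreij(2016)]{MS} Mandjes, M., Spreij, P., 2016. A note on the central limit theorem for a one-sided reflected Ornstein--Uhlenbeck process. arXiv:1601.05653.
\bibitem[Newton and Vega Coso(2026)]{NV} Newton, T., Vega Coso, J.A., 2026. From exit pairs to finite data: sharp minimax reconstruction for one-dimensional diffusions. arXiv:2612.37289.
\bibitem[Reed and Ward(2008)]{RW} Reed, J.E., Ward, A.R., 2008. Approximating the GI/GI/1+GI queue with a nonlinear drift diffusion: hazard rate scaling in heavy traffic. Math. Oper. Res. 33, 606--644.
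\bibitem[Simon(1999)]{Si} Simon, B., 1999. A new approach to inverse spectral theory, I. Fundamental formalism. Ann. of Math. 150, 1029--1057.
\bibitem[Sylvester et al.(1996)]{SWG} Sylvester, J., Winebrenner, D., Gylys-Colwell, F., 1996. Layer stripping for the Helmholtz equation. SIAM J. Appl. Math. 56, 736--754.
\bibitem[Szeg\H{o}(1975)]{Sz} Szeg\H{o}, G., 1975. Orthogonal Polynomials, 4th ed. American Mathematical Society.
\bibitem[Tsybakov(2009)]{Ts} Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.
\bibitem[Ward and Glynn(2005)]{WG} Ward, A.R., Glynn, P.W., 2005. A diffusion approximation for a GI/GI/1 queue with balking or reneging. Queueing Syst. 50, 371--400.
\end{thebibliography}

\end{document}
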